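\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\V}{\mathcal{V}}

\title{Proportional Allocation with Full Additive Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishra, Padala and Gujar reduce fair division with externalities to ordinary fair division, provided that no agent cares which of the others receives an item. We remove this restriction for their proportionality notion, PROP-E, under additive valuations. We give a weighted transformation to valuations without externalities. For suitable weights, it has a welfare-maximizing allocation in which each of the $n$ agents misses her share by at most $1-1/n$ times the largest effect that one item can have on her. This constant is optimal. We also give a deterministic polynomial-time algorithm whose output is PROP-E up to one item for goods, and up to two items for arbitrary additive valuations. The previous bound, obtained through envy-freeness, was $O(\sqrt n)$ items. Finally, we prove that the maximin share and efficiency guarantees of the original reduction do not extend to full externalities.
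\end{abstract}

\noindent\textbf{Keywords:} Resource Allocation $\cdot$ Proportionality $\cdot$ Externalities

\section{Introduction}
\label{sec:intro}

Suppose that $m$ indivisible items are to be divided among $n$ agents, and that agents are affected by items they do not receive. A town that loses a new clinic may still benefit if the clinic opens in the next town, and gain nothing if it opens far away. To express this, an agent needs $n$ values for each item, one for every possible recipient. This is the setting of \emph{full externalities}.

Mishra, Padala and Gujar \cite{MPG} study the \emph{2-D} domain, where an agent has one value for receiving an item and another for not receiving it. Their main theorem transforms 2-D valuations into valuations without externalities, called \emph{1-D}. The transformation preserves envy-freeness, proportionality, maximin share, their additive relaxations, and Pareto optimality. They leave open how far beyond 2-D such a reduction can reach. We study this question for additive valuations.

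\smallskip
\noindent\textbf{Fairness Notions.}
Under externalities, an agent envies another if she would gain by swapping bundles with her \cite{Velez}. The proportionality notion of \cite{MPG}, PROP-E, asks that an agent's utility be at least her average utility over all $n$ swaps, including the trivial one. Its relaxation PROP1-E lets her move one item before making the comparison. PROP-E is defined in \cite{MPG} for full externalities, but the existence of PROP1-E allocations is obtained there only in 2-D.

The usual route to proportionality goes through envy-freeness up to one item (EF1), and this route is closed under full externalities. Connor, Dupr\'e la Tour, Narayan and Schierreich \cite{CDNS} prove that the best possible guarantee is envy-freeness up to $\Theta(\sqrt n)$ items, even for binary goods. Their upper bound gives PROP-E up to $O(\sqrt n)$ items, and we know of no better earlier bound. We reduce it to one item for goods and to two items in general.

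\paragraph{Our Approach.}
An agent's surplus over her PROP-E share is a sum of contributions of single items, and each contribution averages to zero over the possible recipients. We add up the agents' contributions with weights $\lambda$, and treat the sum as the recipient's value in a 1-D instance $\T_\lambda(\V)$. A fixed-point argument supplies good weights. For the algorithm, we discount all negative contributions slightly. Their averages then become positive, which lets a Nash-product potential increase at a rate independent of the scale of the values.

\smallskip
\noindent\textbf{Contributions.} All results assume additive valuations.
\begin{enumerate}
\item Under full externalities of any sign, some positive weights $\lambda$ admit an allocation that maximizes welfare in $\T_\lambda(\V)$ and is PROP-E up to $1-1/n$ times the largest effect of one item (Theorem~\ref{thm:main}). The constant is optimal. For goods, and for binary valuations, the allocation is PROP1-E.
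\item In polynomial time we compute an allocation that is PROP-E up to two items, with no assumption on signs. It is PROP1-E for goods, even if the items are goods only on average, and for 2-D chores (Theorem~\ref{thm:alg}).
\item The other conclusions of the main theorem of \cite{MPG} do not extend. An item-by-item transformation that preserves PROP-E exactly exists only in 2-D (Proposition~\ref{prop:exact}). Maximin share can require $\Omega(\sqrt n)$ items (Proposition~\ref{prop:mms}). Pareto optimality is incompatible with PROP-E up to any fixed number of items (Proposition~\ref{prop:po}).
\end{enumerate}
We do not settle whether one item suffices for general chores or mixed items.

\subsection*{Related Work}
Velez \cite{Velez} defines envy through swaps, and Br\^anzei, Procaccia and Zhang \cite{BPZ} study externalities in cake cutting. We group the work on indivisible items by notion.

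\smallskip
\noindent\textit{Envy-freeness.}
Aziz, Suksompong, Sun and Walsh \cite{ASSW} obtain EF1 for two agents, and for three agents with binary goods. Deligkas, Eiben, Korchemna and Schierreich \cite{DEKS} reduce the envy notions to 1-D for a class of correlated valuations. The general bound of \cite{CDNS} uses discrepancy theory. The surplus contributions that we use are sums of the pairwise value differences in their asymmetric envy model.

\smallskip
\noindent\textit{Proportionality and MMS.}
Seddighin, Saleh and Ghodsi \cite{SSG} introduce the average share and the extended maximin share. The general fair share of \cite{ASSW} can always be met up to one item. These benchmarks do not depend on the allocation. The PROP-E share does, because it compares an agent with the bundles that the others actually hold.

\smallskip
\noindent\textit{Fair and Efficient.}
In 1-D, proportionality up to one item is compatible with Pareto optimality \cite{AMS}. Applying a fixed-point theorem to perturbed and shifted welfare weights is a method of Igarashi and Meunier \cite{IM}, Barman, HV, Sethia and Suzuki \cite{BHSS}, and Mahara \cite{Mahara}. Our proof of Theorem~\ref{thm:main} follows it. The additional ingredients are the choice of objective and Lemma~\ref{lem:item}, which lets us find an agent who is satisfied however ties are broken.

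\smallskip
\noindent\textit{Rounding.}
Our algorithm combines three known ideas. It limits the number of fractional variables by linear dependence \cite{BG,BF}. It replaces an unused vector by another from the same class, as in the colorful Carath\'eodory theorem \cite{Barany,BO}. It measures progress by a Nash product, as is done for public decisions \cite{CFS,FMS}.

\section{Preliminaries}
\label{sec:prelim}

Let $N=[n]$ be the agents and $M=[m]$ the items, with $n\ge2$ and $m\ge1$. An allocation $A=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles, and $A(k)$ is the recipient of item $k$. The allocation $A^{i\leftrightarrow j}$ is obtained by swapping $A_i$ and $A_j$. For real $x$, write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

\smallskip
\noindent\textbf{Valuations.}
A profile $\V$ specifies the value $v_{ij}(k)\in\mathbb R$ that agent $i$ obtains when item $k$ goes to agent $j$. Utilities are additive:
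\[
u_i(A)=\sum_{k\in M}v_{iA(k)}(k).
\]
The profile is \emph{2-D} if $v_{ij}(k)$ is the same for all $j\ne i$, and \emph{1-D} if this common value is always zero. It is \emph{binary} if all values lie in $\{0,1\}$.

The items are \emph{goods} if $v_{ii}(k)\ge v_{ij}(k)$ for all $i,j,k$, and \emph{chores} if all these inequalities are reversed. In 2-D these are the monotonicity and anti-monotonicity assumptions of \cite{MPG}. Both allow positive and negative externalities. More generally, the items are \emph{goods on average} if
\[
v_{ii}(k)\ge\frac1{n-1}\sum_{j\ne i}v_{ij}(k)\qquad\text{for all }i,k.
\]

\paragraph{Important Definitions.}
We start with the share of \cite{MPG}, in the form given for full externalities in their Appendix~B.

\begin{definition}[PROP-E and relaxations]
The share of agent $i$ in $A$ is
\[
s_i(A)=\frac1n\sum_{j\in N}u_i(A^{i\leftrightarrow j}).
\]
The allocation $A$ is PROP-E if $u_i(A)\ge s_i(A)$ for all $i$. It is PROP$c$-E if, for each $i$, reassigning at most $c$ items yields an allocation $A'$ with $u_i(A')\ge s_i(A)$.
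\end{definition}

In 2-D, a reassignment affects $u_i$ only if it adds an item to $A_i$ or removes one. The case $c=1$ is therefore the PROP1-E of \cite{MPG}. For goods, the best reassignment always adds an item to $A_i$.

\begin{remark}
Envy-freeness up to $c$ items, as defined in \cite{ASSW,CDNS}, implies PROP$c$-E. Choose $j$ to maximize $u_i(A^{i\leftrightarrow j})$. There is a set $C\subseteq A_i\cup A_j$ of at most $c$ items such that swapping the rest of $A_i\cup A_j$ gives $i$ no gain. By additivity, swapping only $C$ gives her at least $u_i(A^{i\leftrightarrow j})\ge s_i(A)$.
\end{remark}

\begin{definition}[Regret]
The regret of agent $i$ when item $k$ goes to $j$ is $r_i(k,j)=\max_{l}v_{il}(k)-v_{ij}(k)\ge0$. Put
\[
g_i(A)=\max_k r_i(k,A(k)),\qquad \chi_i=\max_k r_i(k,i),\qquad R_i=\max_{k,j}r_i(k,j).
\]
\end{definition}

Here $g_i(A)$ is the most that $i$ can gain by reassigning one item. Thus $A$ is PROP1-E exactly when $u_i(A)+g_i(A)\ge s_i(A)$ for all $i$. The number $\chi_i$ is the largest regret that $i$ can have for holding an item herself, and it is zero for goods. Both numbers are at most $R_i$, the largest effect of one item on $i$.

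An allocation is \emph{Pareto optimal} (PO) if no allocation is at least as good for every agent and better for some agent. It has \emph{maximum utilitarian welfare} (MUW) if it maximizes the sum of utilities.

\section{Reduction from Full Externalities to 1-D}
\label{sec:reduction}

For agents $i,j$ and an item $k$, define
\[
f_i(k,j)=
\begin{cases}
v_{ij}(k)-v_{ii}(k), & j\ne i,\\[2pt]
\sum_{l\ne i}\bigl(v_{ii}(k)-v_{il}(k)\bigr), & j=i,
\end{cases}
\qquad
F_i(A)=\sum_{k\in M}f_i(k,A(k)).
\]

\begin{definition}[Transformation $\T_\lambda$]
For weights $\lambda\in\mathbb R^n_{\ge0}$, let $\T_\lambda(\V)$ be the additive 1-D profile in which agent $j$ values item $k$ at
\[
w^\lambda_j(k)=\sum_{i\in N}\lambda_i f_i(k,j).
\]
\end{definition}

\noindent\textit{Example.}
Let $\V$ be 2-D. The transformation of \cite{MPG} gives agent $i$ the value $w_i(k)=v_{ii}(k)-v_{ij}(k)$, where $j\ne i$. In this case
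\[
w_j^\lambda(k)=n\lambda_jw_j(k)-\sum_{i\in N}\lambda_iw_i(k).
\]
So $\T_\lambda$ is their transformation, up to a scale for each agent and a common shift for each item.

\begin{lemma}
\label{lem:basic}
For every agent $i$, item $k$ and allocation $A$:
\begin{enumerate}
\item[(a)] $F_i(A)=n\,(u_i(A)-s_i(A))$;
\item[(b)] $\sum_j f_i(k,j)=0$;
\item[(c)] $f_i(k,j)=r_i(k,i)-r_i(k,j)$ for $j\ne i$, and $f_i(k,i)\ge-(n-1)\,r_i(k,i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ne i$,
\[
u_i(A)-u_i(A^{i\leftrightarrow j})=\sum_{k\in A_i}\bigl(v_{ii}(k)-v_{ij}(k)\bigr)+\sum_{k\in A_j}\bigl(v_{ij}(k)-v_{ii}(k)\bigr).
\]
Summing over $j$ gives (a). Part (b) and the identity in (c) follow from the definitions. Together they give $f_i(k,i)=\sum_{j\ne i}r_i(k,j)-(n-1)r_i(k,i)$, which proves the inequality in (c).
\end{proof}

The theorem of \cite{MPG} is an equivalence: an allocation is fair before the transformation if and only if it is fair afterwards. We first show that this form cannot be kept beyond 2-D. A \emph{replication} of an instance replaces each item by any number of identical copies.

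\begin{proposition}
\label{prop:exact}
Let $\mathcal W$ be an additive 1-D profile on the same items as $\V$. Suppose that, in every allocation of every replication, each agent meets her PROP-E share under $\V$ if and only if she meets it under $\mathcal W$. Then $\V$ is 2-D.
\end{proposition}
\begin{proof}
Fix $i$, and let $f'_i$ be defined from $\mathcal W$ as $f_i$ is from $\V$. Describe an allocation by the numbers $x_{kj}$ of copies of $k$ given to $j$. The linear forms $L(x)=\sum_{k,j}f_i(k,j)x_{kj}$ and $L'(x)=\sum_{k,j}f'_i(k,j)x_{kj}$ satisfy $L(x)\ge0\iff L'(x)\ge0$ on nonnegative integer vectors. Both vanish on the all-ones vector, so the equivalence holds on all integer vectors, and hence on all rational vectors.

If $L$ were not a multiple of $L'$, we would have $L<0\le L'$ on a nonempty open set, which contains a rational vector. So $L$ is a multiple of $L'$. Since $f'_i(k,j)$ is the same for all $j\ne i$, so is $f_i(k,j)$, and therefore so is $v_{ij}(k)$.
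\end{proof}

What does extend is the use of the transformation to obtain a fair allocation.

\begin{theorem}
\label{thm:main}
For every additive profile $\V$ with full externalities, there are positive weights $\lambda$ and an allocation $A$ that is MUW in $\T_\lambda(\V)$ and satisfies
\begin{equation}
\label{eq:main}
u_i(A)\ \ge\ s_i(A)-\Bigl(1-\frac1n\Bigr)\max\{g_i(A),\chi_i\}\qquad\text{for all }i\in N.
\end{equation}
\end{theorem}

The proof uses two lemmas. The first bounds the loss when an item is tied among a set $S$ of recipients and each agent $i$ evaluates a different resolution $a_i$ of the tie.

\begin{lemma}
\label{lem:item}
Fix an item $k$, a set $S\subseteq N$ and $a_1,\dots,a_n\in S$. Let $O=\{j\in N:a_j=j\}$, a subset of $S$. If $\gamma_i\ge\max\{r_i(k,a_i),r_i(k,i)\}$, then
\[
f_i(k,a_i)\ \ge\ \sum_{j\in O}f_i(k,j)-(|S|-1)\gamma_i .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(c), $f_i(k,j)\le r_i(k,i)\le\gamma_i$ for $j\ne i$.

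Suppose $a_i\in O$. Then $i\notin O\setminus\{a_i\}$, because $i\in O$ forces $a_i=i$. Hence the terms of the sum other than $f_i(k,a_i)$ add up to at most $(|O|-1)\gamma_i\le(|S|-1)\gamma_i$.

Suppose $a_i\notin O$. Then $i\notin O$, $a_i\ne i$ and $|O|\le|S|-1$. Also $|S|\ge2$, because $|S|=1$ forces $O=S$. By Lemma~\ref{lem:basic}(c),
\[
\sum_{j\in O}f_i(k,j)-f_i(k,a_i)\le(|O|-1)\,r_i(k,i)+r_i(k,a_i)\le\max\{|O|,1\}\,\gamma_i\le(|S|-1)\gamma_i.\qedhere
\]
\end{proof}

Let $\Delta=\{\lambda\in\mathbb R^n_{\ge0}:\sum_i\lambda_i=1\}$. For a perturbation $\varepsilon\in\mathbb R^{M\times N}$, let $S_k(\lambda,\varepsilon)$ be the set of agents $j$ that maximize $w^\lambda_j(k)+\varepsilon_{kj}$. Call $\varepsilon$ \emph{generic} if
\[
\sum_{k\in M}\bigl(|S_k(\lambda,\varepsilon)|-1\bigr)\le n-1\qquad\text{for all }\lambda\in\Delta .
\]
The second lemma is a dimension count, proved in Appendix~\ref{app:ties}.

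\begin{lemma}
\label{lem:ties}
The generic perturbations are dense in $\mathbb R^{M\times N}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma_i(A)=\max\{g_i(A),\chi_i\}$ and $E_i(A)=F_i(A)+(n-1)\gamma_i(A)$. By Lemma~\ref{lem:basic}(a), condition \eqref{eq:main} says that $E_i(A)\ge0$ for all $i$. There are finitely many allocations, so there is $\xi>0$ such that $E_i(A)<0$ implies $E_i(A)\le-\xi$.

Let $\delta=\xi/(3nm)$ and fix a generic $\varepsilon$ with $\|\varepsilon\|_\infty\le\delta$. Call $A$ \emph{$\lambda$-optimal} if $A(k)\in S_k(\lambda,\varepsilon)$ for all $k$. Let $C_i$ be the set of $\lambda\in\Delta$ for which some $\lambda$-optimal $A$ has $E_i(A)<0$. For fixed $A$, being $\lambda$-optimal is a closed condition on $\lambda$. So each $C_i$ is closed.

\smallskip
\noindent\textbf{Part 1: for every $\lambda\in\Delta$ there is $i$ with $\lambda_i>0$ and $\lambda\notin C_i$.}
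Suppose not. Choose $\lambda$-optimal allocations $A^1,\dots,A^n$ such that $E_i(A^i)\le-\xi$ whenever $\lambda_i>0$. Then $\sum_i\lambda_iE_i(A^i)\le-\xi$.

Write $S_k=S_k(\lambda,\varepsilon)$. Lemma~\ref{lem:basic}(b) gives $\sum_jw^\lambda_j(k)=0$. Hence $\max_j w^\lambda_j(k)\ge0$, and $w_j^\lambda(k)\ge-2\delta$ for all $j\in S_k$. Apply Lemma~\ref{lem:item} with $S=S_k$, $a_i=A^i(k)$ and $\gamma_i=\gamma_i(A^i)$. The set $O$ is the same for all $i$, so
\[
\sum_i\lambda_if_i(k,A^i(k))\ \ge\ \sum_{j\in O}w_j^\lambda(k)-(|S_k|-1)\sum_i\lambda_i\gamma_i(A^i)
\ \ge\ -2n\delta-(|S_k|-1)\sum_i\lambda_i\gamma_i(A^i).
\]
Sum over $k$ and use that $\varepsilon$ is generic. This gives $\sum_i\lambda_iE_i(A^i)\ge-2nm\delta>-\xi$, a contradiction.

\smallskip
\noindent\textbf{Part 2: some $\lambda\in\Delta$ lies in no $C_i$.}
This is the open version of the KKM lemma, which we derive with the map of Nash \cite{Nash}. Let $\varphi_i(\lambda)$ be the distance from $\lambda$ to $C_i$, or $1$ if $C_i$ is empty. By Part~1, $\bar\varphi(\lambda)=\sum_i\lambda_i\varphi_i(\lambda)$ is positive on $\Delta$. Put $b_i(\lambda)=(\bar\varphi(\lambda)-\varphi_i(\lambda))^+$. By Brouwer's theorem, the continuous map
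\[
\lambda\ \longmapsto\ \frac{\lambda+b(\lambda)}{1+\sum_lb_l(\lambda)}
\]
from $\Delta$ to itself has a fixed point. At this point $b_i=\lambda_i\sum_lb_l$ for all $i$. Some $i$ with $\lambda_i>0$ has $\varphi_i\ge\bar\varphi$, and so $b_i=0$. It follows that $\sum_lb_l=0$. Thus $\varphi_l\ge\bar\varphi>0$ for every $l$, as required. For this $\lambda$, every $\lambda$-optimal allocation satisfies \eqref{eq:main}.

\smallskip
\noindent\textbf{Part 3: positive weights.}
Let $\mathbf 1$ be the all-ones weight vector. Choose $\tau>0$ so small that $\varepsilon^*_{kj}=\tau w^{\mathbf 1}_j(k)$ satisfies $\|\varepsilon^*\|_\infty<\delta$. By Lemma~\ref{lem:ties}, there are generic perturbations of norm at most $\delta$ that converge to $\varepsilon^*$. For each of them, Part~2 gives weights and an optimal allocation satisfying \eqref{eq:main}. Along a subsequence, the allocation is a fixed $A$ and the weights converge to some $\lambda^*$. Then, for every $k$, the agent $A(k)$ maximizes
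\[
w_j^{\lambda^*}(k)+\varepsilon^*_{kj}=w_j^{\lambda^*+\tau\mathbf 1}(k).
\]
So $A$ is MUW in $\T_\lambda(\V)$ for the positive weights $\lambda=\lambda^*+\tau\mathbf 1$.
\end{proof}

\begin{corollary}
\label{cor:main}
The allocation of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[(a)] It satisfies $u_i(A)\ge s_i(A)-(1-1/n)R_i$ for all $i$. For every $n$, the factor $1-1/n$ is optimal, both for goods and for chores.
\item[(b)] It is PROP1-E if the items are goods, or if $\V$ is binary.
\item[(c)] It is PO if $\V$ is 2-D.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The bound follows from $g_i(A),\chi_i\le R_i$. It is tight already in 1-D. With $n-1$ goods of value $1$, some agent has utility $0$ and share $1-1/n$. With one chore of value $-1$, some agent has utility $-1$ and share $-1/n$.

(b) For goods, $\chi_i=0$. For binary $\V$, either $g_i(A)=1\ge\chi_i$ or $g_i(A)=0$. In the second case $A$ maximizes $u_i$, so $u_i(A)\ge s_i(A)$.

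(c) The welfare of $A$ in $\T_\lambda(\V)$ is $n\sum_i\lambda_i(u_i(A)-s_i(A))$. In 2-D we have $s_i(A)=\frac1n\sum_{k,j}v_{ij}(k)$, which does not depend on $A$. So $A$ maximizes a positively weighted sum of utilities.
\end{proof}

For additive 2-D goods, we thus recover the PROP1-E and PO guarantee that follows from \cite{MPG,AMS}. The next section makes the fairness guarantee algorithmic. It also gives a bound for arbitrary signs that uses only the regrets in the allocation itself.

\section{Proportionality in Polynomial Time}
\label{sec:alg}

\begin{theorem}
\label{thm:alg}
Given a rational additive profile with full externalities, a deterministic polynomial-time algorithm finds an allocation $B$ with the following properties.
\begin{enumerate}
\item[(a)] Each agent $i$ reaches $s_i(B)$ by reassigning at most one item in $B_i$ and at most one item outside $B_i$. In particular, $B$ is PROP2-E.
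\item[(b)] If the items are goods on average, each agent $i$ reaches $s_i(B)$ by moving at most one item into $B_i$. In particular, $B$ is PROP1-E.
\item[(c)] If the profile is 2-D and the items are chores, $B$ is PROP1-E.
\end{enumerate}
\end{theorem}

After scaling, we may assume that all values are integers. The algorithm has two stages. The first assigns every item, but may count up to $n-1$ items only in part. The second moves some of those items.

\subsection{Counting Items in Part}

Let $\eta=1/(n^2m)$ and discount the negative contributions by setting
\[
h_i(k,j)=f_i(k,j)+\eta\, f_i(k,j)^- .
\]
Note that $|h_i(k,j)|\le|f_i(k,j)|$ and $h_i(k,j)\le f_i(k,j)^+$. For an allocation $A$ and $y\in[0,1]^M$, put
\[
H_i=H_i(A,y)=1+\sum_{k\in M}y_k\,h_i(k,A(k)).
\]
Algorithm~\ref{alg:one} uses the parameters
\[
U=\max\Bigl\{1,\max_{i,k,j}|f_i(k,j)|\Bigr\},\quad K=1+mU,\quad
\theta=\frac{\eta}{2n^2},\quad \kappa=\frac{\eta^2}{8n^3},\quad
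Q=\Bigl\lceil\frac{6n^2K^n}{\kappa}\Bigr\rceil .
\]
Its insertion step is the MUW rule of Section~\ref{sec:reduction}, applied to the discounted contributions with weights $\lambda_i=1/H_i$.

\begin{algorithm}[ht]
\caption{Discounted insertion}
\label{alg:one}
\begin{algorithmic}[1]
\STATE Let $A$ be any allocation and let $y=0$.
\WHILE{some item $k$ has $y_k=0$}
\STATE \textbf{Insert.} Put $z_{ij}=h_i(k,j)/H_i$ and $\rho=\max_{i,j}|z_{ij}|$. Let $A(k)$ be an agent $j$ that maximizes $\sum_iz_{ij}$. Set $y_k=\min\{1,\theta/\rho\}$, or $y_k=1$ if $\rho=0$.
\STATE \textbf{Reduce.} If $n$ coordinates of $y$ lie in $(0,1)$, find $d\ne0$ supported on them such that $\sum_ld_l\,h_i(l,A(l))$ is zero for $i=2,\dots,n$ and nonnegative for $i=1$. Move $y$ in direction $d$ until one of these coordinates reaches $0$ or $1$.
\STATE \textbf{Round.} Round each coordinate of $y$ up to a multiple of $1/Q$.
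\ENDWHILE
\RETURN $(A,y)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:alg}
Algorithm~\ref{alg:one} runs in polynomial time. Its output has $y_k<1$ for at most $n-1$ items, and $H_i(A,y)>0$ for every agent $i$.
\end{lemma}

The proof, given in Appendix~\ref{app:alg}, tracks the potential $\sum_i\ln H_i$.

\subsection{Completing the Allocation}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $(A,y)$ from Lemma~\ref{lem:alg}. Split $T=\{k:y_k<1\}$ into
\[
T_0=\{k\in T:f_{A(k)}(k,A(k))\ge0\},\qquad
T_1=\{k\in T\setminus T_0:y_k>1-1/n\},\qquad
T_2=T\setminus(T_0\cup T_1).
\]
Obtain $B$ from $A$ by giving the items of $T_2$ to distinct agents who hold no item of $T_1$. This is possible because $|T_1|+|T_2|\le n-1$.

Fix an agent $i$, and put $\ell_k=y_kh_i(k,A(k))-f_i(k,B(k))$. Since $H_i>0$, we have $F_i(B)>-1-\sum_k\ell_k$. As $F_i(B)$ is an integer,
\begin{equation}
\label{eq:int}
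\text{if $\textstyle\sum_k\ell_k\le D$ for an integer $D$, then $F_i(B)\ge-D$.}
\end{equation}
For $k\notin T_2$ we have $B(k)=A(k)$. Writing $p_k=f_i(k,B(k))^-$, we get
\begin{equation}
\label{eq:kept}
\ell_k=-(1-y_k)f_i(k,B(k))+\eta y_kp_k\le(1-y_k)p_k+\eta p_k .
\end{equation}

\smallskip
\noindent\textbf{Part (b).}
For goods on average, $f_j(k,j)\ge0$ for all $j,k$. So $T=T_0$ and $B=A$. Let $G=\max_kp_k$. By \eqref{eq:kept}, $\sum_k\ell_k\le(n-1+\eta m)G\le nG$. Now \eqref{eq:int} and Lemma~\ref{lem:basic}(a) give $u_i(B)+G\ge s_i(B)$. If $G>0$, the maximum is attained at an item $k\notin B_i$, and $G=v_{ii}(k)-v_{iB(k)}(k)$. Moving this item to $i$ raises her utility by $G$.

\smallskip
\noindent\textbf{Part (a).}
Let
\[
\alpha=\max_{k\in B_i}r_i(k,i),\qquad \beta=\max_{k\notin B_i}r_i(k,B(k)),
\]
where an empty maximum is $0$. The two permitted reassignments can raise $u_i$ by $\alpha+\beta$. By \eqref{eq:int} and Lemma~\ref{lem:basic}(a), it suffices to prove $\sum_k\ell_k\le n(\alpha+\beta)$.

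By Lemma~\ref{lem:basic}(c), $p_k\le\beta$ for $k\notin B_i$, and $p_k\le(n-1)\alpha$ for $k\in B_i$. So the terms $\eta p_k$ in \eqref{eq:kept} add up to at most $\eta m(n-1)(\alpha+\beta)\le(\alpha+\beta)/n$. It remains to bound the sum of
\[
e_k=\begin{cases}(1-y_k)p_k,&k\notin T_2,\\ \ell_k,&k\in T_2.\end{cases}
\]
These terms vanish outside $T$. For $k\in T_2$ we claim that
\begin{equation}
\label{eq:moved}
y_kh_i(k,A(k))\le(1-1/n)\,r_i(k,i).
\end{equation}
Indeed, $y_k\le1-1/n$ and $h_i(k,A(k))\le f_i(k,A(k))^+$. The last quantity is at most $r_i(k,i)$ if $A(k)\ne i$. It is zero if $A(k)=i$, because $k\notin T_0$.

\emph{Items of $T$ outside $B_i$.} If $k\notin T_2$, then $e_k\le p_k\le\beta$. If $k\in T_2$, then \eqref{eq:moved} gives $e_k\le r_i(k,i)-f_i(k,B(k))=r_i(k,B(k))\le\beta$. These items contribute at most $(n-1)\beta$.

\emph{Items of $T$ in $B_i$.} An item of $T_0$ has $e_k=0$. An item of $T_1$ has $e_k\le(n-1)\alpha/n$. An item of $T_2$ has
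\[
e_k\le(1-1/n)\alpha+(n-1)\alpha=(n-1/n)\alpha,
\]
by \eqref{eq:moved} and Lemma~\ref{lem:basic}(c). By construction, $B_i$ contains either one item of $T_2$ and none of $T_1$, or no item of $T_2$ and at most $n-1$ items of $T_1$. In both cases these items contribute at most $(n-1/n)\alpha$.

Altogether,
\[
\sum_k\ell_k\le\Bigl(n-\frac1n\Bigr)\alpha+(n-1)\beta+\frac{\alpha+\beta}{n}\le n(\alpha+\beta).
\]

\smallskip
\noindent\textbf{Part (c).}
For 2-D chores, $r_i(k,j)=0$ whenever $j\ne i$. Hence $\beta=0$, and part (a) needs only one reassignment.
\end{proof}

The number of items in parts (b) and (c) is optimal, since a single good or chore may admit no PROP-E allocation.

\section{MMS and Efficiency under Full Externalities}
\label{sec:limits}

Through the transformation of \cite{MPG}, additive 2-D instances also admit allocations that meet the maximin share up to one item (MMS1), and allocations that are both PROP1-E and PO. We show that neither guarantee extends to full externalities.

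\subsection{Maximin Share}

The extended maximin share $\mu_i$ of \cite{SSG} is the utility that agent $i$ can secure by partitioning $M$ into $n$ bundles, when an adversary then matches the bundles to the agents. In 2-D it is the maximin share of \cite{MPG}. The average share of $i$ is $\frac1n\sum_{k,j}v_{ij}(k)$. We use the standard Hadamard argument of discrepancy theory, which also underlies the lower bound in \cite{CDNS}.

\begin{proposition}
\label{prop:mms}
Let $q\ge2$ be a power of two and let $n=3q$. There is a binary profile in which every allocation leaves some agent at least $\sqrt{n/12}$ below both her extended maximin share and her average share.
\end{proposition}
\begin{proof}
Let $P$ be a $q\times q$ Hadamard matrix whose first row is all ones. Its other rows sum to zero. Take three items of each of $q$ types, so that $m=n$, and let $t(k)$ be the type of item $k$. Put $\sigma_j=1$ for half of the agents and $\sigma_j=-1$ for the rest. Give each agent $i$ a vector $a_i$ that is a row of $P$ or of $-P$, using each of these $2q$ vectors at least once. Define
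\[
v_{ij}(k)=\frac{1+\sigma_j\,a_i(t(k))}2\in\{0,1\}.
\]
For an allocation $A$, let $x_t$ be the sum of $\sigma_{A(k)}$ over the three items of type $t$. Then $u_i(A)=m/2+\langle a_i,x\rangle/2$.

Every average share is $m/2$. We also have $\mu_i\ge m/2$. If $a_i$ sums to zero, agent $i$ puts all items in one bundle. Otherwise $a_i$ is constant, and she puts one item in each bundle. In both cases $\langle a_i,x\rangle=0$ for every matching of bundles to agents.

In any allocation, each $x_t$ is odd. Hence $\|Px\|_2^2=q\|x\|_2^2\ge q^2$, and some entry of $Px$ has absolute value at least $\sqrt q$. Some agent therefore has $\langle a_i,x\rangle\le-\sqrt q$. Her utility is at most $m/2-\sqrt q/2=m/2-\sqrt{n/12}$.
\end{proof}

In a binary profile, one reassignment changes a utility by at most $1$. So both shares can require $\Omega(\sqrt n)$ reassignments, and MMS1 fails for $n=24$. By Corollary~\ref{cor:main}(b), the same instances have PROP1-E allocations.

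\subsection{Pareto Optimality}

\begin{proposition}
\label{prop:po}
For every $m$, there is a binary profile with three agents and $m$ goods in which no PO allocation, and hence no MUW allocation, is PROP$c$-E for any $c<m/12$.
\end{proposition}
\begin{proof}
For every good, let $(v_{i1},v_{i2},v_{i3})$ be $(1,1,0)$ for agent~1, $(0,1,0)$ for agent~2, and $(0,0,1)$ for agent~3. Moving a good from agent~1 to agent~2 is a Pareto improvement. So a PO allocation $A$ has $A_1=\emptyset$, which gives $F_1(A)=-|A_3|$ and $F_3(A)=3|A_3|-m$. Since $3F_1(A)+F_3(A)=-m$, one of the two is at most $-m/4$. By Lemma~\ref{lem:basic}(a), that agent is at least $m/12$ below her share.
\end{proof}

Thus the 2-D assumption in Corollary~\ref{cor:main}(c) cannot be dropped.

\section{Conclusion}

For additive valuations, the proportionality guarantee of the 2-D reduction extends to full externalities, while its envy-freeness, maximin share and efficiency guarantees do not. One item suffices for goods and two suffice in general, and such allocations can be found in polynomial time. Two questions remain. (i) Does a PROP1-E allocation exist for every additive profile? Theorem~\ref{thm:main} misses this only through the term $\chi_i$. (ii) The 2-D reduction also covers monotone non-additive valuations, which our arguments do not. Does a constant number of items suffice for such valuations under full externalities?

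\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:ties}}
\label{app:ties}

Fix nonempty sets $S_k\subseteq N$, one for each item, with $e=\sum_k(|S_k|-1)\ge n$. Choose $j_k\in S_k$. If $S_k(\lambda,\varepsilon)=S_k$ for all $k$, then
\[
\varepsilon_{kj}-\varepsilon_{kj_k}=w^\lambda_{j_k}(k)-w^\lambda_j(k)\qquad\text{for all }k\in M,\ j\in S_k\setminus\{j_k\}.
\]
The left sides define a surjective linear map from $\mathbb R^{M\times N}$ to $\mathbb R^e$. As $\lambda$ ranges over $\Delta$, the vector of right sides stays in an affine subspace of dimension at most $n-1<e$. So $\varepsilon$ lies in a proper affine subspace determined by the sets $S_k$. There are finitely many choices of these sets. The non-generic perturbations therefore lie in finitely many proper affine subspaces, whose union has dense complement. \qed

\section{Proof of Lemma~\ref{lem:alg}}
\label{app:alg}

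Call an iteration \emph{full} if Insert sets $y_k=1$, and \emph{partial} otherwise. A coordinate equal to $1$ never changes again, so there are at most $m$ full iterations. Let $\Psi=\sum_i\ln H_i$. We show by induction that the following hold between iterations:
\begin{enumerate}
\item[(i)] at most $n-1$ coordinates of $y$ lie in $(0,1)$, and all coordinates are multiples of $1/Q$;
\item[(ii)] every $H_i$ is positive;
\item[(iii)] $\Psi\ge\kappa\,(\text{number of partial iterations so far}-\text{number of full iterations so far})$.
\end{enumerate}
They hold initially, when $y=0$ and $H_i=1$. Note that (iii) implies $\Psi\ge-m\kappa\ge-1$, and that $H_i\le K$ always.

\smallskip
\noindent\textbf{Insert.}
Since $y_k=0$, changing $A(k)$ does not affect any $H_i$. By Lemma~\ref{lem:basic}(b), the positive and negative parts of $f_i(k,\cdot)$ have the same sum. Hence
\[
\sum_jh_i(k,j)=\eta\sum_jf_i(k,j)^-\ge\eta\max_j|f_i(k,j)|\ge\eta\max_j|h_i(k,j)|.
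\]
Dividing by $H_i$ and summing over $i$ gives $\sum_{i,j}z_{ij}\ge\eta\rho$. The chosen recipient $j$ therefore satisfies $\sum_iz_{ij}\ge\eta\rho/n$.

Let $s$ be the new value of $y_k$. Each $H_i$ is multiplied by $1+sz_{ij}$, where $|sz_{ij}|\le s\rho\le\theta\le1/2$. In particular, $H_i$ stays positive. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the change in $\Psi$ is at least
\[
\frac{s\rho\eta}n-n(s\rho)^2\ \ge\ s\rho\Bigl(\frac\eta n-n\theta\Bigr)=\frac{s\rho\eta}{2n}\ \ge\ 0 .
\]
In a partial iteration $s\rho=\theta$, so the increase is at least $\theta\eta/(2n)=2\kappa$.

\smallskip
\noindent\textbf{Reduce.}
After Insert, at most $n$ coordinates lie in $(0,1)$. If there are exactly $n$, then $d$ must solve $n-1$ homogeneous equations in $n$ unknowns. A nonzero solution exists, and changing its sign if necessary gives the inequality for agent~1. The move decreases no $H_i$ and leaves at most $n-1$ coordinates in $(0,1)$.

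\smallskip
\noindent\textbf{Round.}
Before rounding, $\Psi\ge-1$ and $0<H_l\le K$ for all $l$. Hence $H_i\ge1/(3K^{n-1})$ for every $i$. Rounding changes only coordinates in $(0,1)$, each by less than $1/Q$. So it changes $H_i$ by at most $nK/Q$, which is a relative change of at most $3nK^n/Q\le\kappa/(2n)$. Thus $H_i$ stays positive. Since $\ln(1-x)\ge-2x$ for $0\le x\le1/2$, the potential falls by at most $\kappa$. This proves (i)--(iii).

\smallskip
\noindent\textbf{Running time.}
We have $\Psi\le n\ln K$. By (iii), the number of iterations is at most
\[
2m+\frac{n\ln K}{\kappa}=O(n^8m^2\log K).
\]
The numbers $\log K$ and $\log Q$ are polynomial in the input length. By (i), each iteration starts with data of polynomial bit length. It solves at most one linear system in $n$ unknowns and performs polynomially many other rational operations. The total time is therefore polynomial.

At termination no coordinate of $y$ is zero. By (i), at most $n-1$ coordinates are below $1$, and by (ii) every $H_i$ is positive. \qed

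\end{document}
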